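\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RZ}[1]{\mathsf{Z}_{#1}}
\newcommand{\RW}[1]{\mathsf{W}_{#1}}
\newcommand{\HW}[1]{\hat{\mathsf{W}}_{#1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Capa}{\mathrm{Cap}}

\begin{document}

\title{First-Order Minimum Sum-Rate for Successive Omniscience of Sparse Sources over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $n$ users who each observe a small part of a discrete multiple source. They seek omniscience by broadcasting, in an order fixed in advance, over a noisy channel that acts independently at every receiver. For independent bits and the binary symmetric channel, the minimum sum-rate is known to be of order $n\ln\ln n$. We prove a coding theorem and a strong converse for every discrete memoryless channel with positive transition probabilities and positive capacity, and for every sparse source. Sparse sources include all cooperative data exchange systems in which each user holds a bounded number of bits. The minimum sum-rate is $(\tau/E)\ln\ln n+O(n\ln\ln\ln n)$, where $E$ is the largest log-likelihood ratio of the channel and $\tau$ is the value of the Slepian-Wolf linear program with every positive conditional entropy replaced by one. Four stages of successive omniscience attain this value. For independent uniform bits we also find the leading constants for two and three stages. Two stages asymptotically cost at least twice the minimum, and some channels need all four. Finally, we show that $O(n)$ transmissions suffice over the binary-input Gaussian channel with unquantized outputs when each user holds a bounded number of bits.
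\end{abstract}

\section{Introduction}

Communication for omniscience (CO) goes back to Csisz\'ar and Narayan \cite{CN}. Each user holds one part of a multiple source, and the users broadcast until all of them know the whole source. Over noise-free channels and with long observation sequences, the minimum sum-rate is the value of a linear program over the Slepian-Wolf (SW) constraints. Its integral version solves the non-asymptotic model of coded cooperative data exchange (CCDE) \cite{RSS}, where the users hold finitely many packets.

Successive omniscience (SO) \cite{ChanSO} divides the exchange into stages, so that local omniscience in small groups precedes global omniscience. Ding, Kennedy and Sadeghi \cite{DKS} advocate SO for large systems of mobile users. They show how to find a complimentary subset, one that can go first without raising the sum-rate, and they build multi-stage schemes in which each stage uses what was overheard earlier. See also \cite{HS,DSR}. These studies assume noise-free channels, where a single stage is already optimal and SO can at best match it. We ask what the minimum sum-rate is when the links of a large system are noisy, and how many stages it takes to reach it.

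In this setting stages save transmissions. The model is due to El Gamal \cite{ElGamal}. For $n$ users with one bit each and a binary symmetric channel (BSC), plain repetition costs order $n\ln n$. Gallager \cite{Gallager88} reduced this to $O(n\ln\ln n)$ by what is in effect two-stage SO: groups of about $\ln n$ users learn their own bits and then encode them jointly. Goyal, Kindler and Saks \cite{GKS} proved that this order is optimal. The constants in the two bounds do not match, and to our knowledge the leading constant has remained unknown even for the BSC. The lower bound does not extend to erasure channels \cite{GHM} or to an adaptive speaking order \cite{EKS}.

In this paper, we determine the minimum sum-rate up to $O(n\ln\ln\ln n)$ for a fixed speaking order, any finite channel with positive entries and positive capacity, and any sparse source (Theorem~\ref{th:main}). The channel enters the leading term only through its largest likelihood ratio. The source enters only through which SW constraints are nontrivial. Four stages attain the minimum, and more stages do not improve the leading term. For independent uniform bits, Theorem~\ref{th:stages} gives the leading constants for two and three stages. In particular, the Gallager problem with crossover probability $p<1/2$ costs
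\[
(1+o(1))\,\frac{n\ln\ln n}{\ln\frac{1-p}{p}}
\]
transmissions, and no two-stage scheme comes within a factor less than two of this. The same method gives a linear sum-rate over the Gaussian channel for boundedly many bits per user (Theorem~\ref{th:gauss}).

Our converse follows the plan of \cite{GKS}: users are run on both values of an input, and each input is compared with its neighbors in relative entropy. The sharp constants come from Lemma~\ref{le:info}, which is akin to the distributed data processing inequality of \cite{BGMNW} (see also \cite{KJ}). Our scheme adapts the confirmation phase of Yamamoto and Itoh \cite{YI}. Here the confirmations are read by many relays, each of which reports only a rare and very informative output pattern.

\section{System Model}

Let $V=\{1,\dotsc,n\}$ be the set of users. User $i$ observes one realization of $\RZ{i}$, and we write $H(C)$ for $H(\RZ{C})$. All limits are taken as $n\to\infty$, and
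\[
L=\ln\ln n .
\]

The channel $P(y|a)$ has a finite input alphabet $\A$ and a finite output alphabet $\Y$. We call it \emph{positive} if $P(y|a)>0$ for all $a,y$ and its rows are not all equal. A fixed positive channel is assumed except in Theorem~\ref{th:gauss}.

A \emph{$d$-stage scheme} is a list of slots divided into $d$ consecutive stages. Each slot is owned by a user chosen in advance. The owner sends one symbol of $\A$, and every other user receives its own output of $P$, independently across users and slots. The symbol may depend on the owner's observation, on private or shared coins, and on the owner's outputs in earlier stages. We write $d=\infty$ when the number of stages is unrestricted. The \emph{sum-rate} is the total number of slots. There is no limit on the number of slots of a single user.

Fix an integer $k\ge2$. The source is \emph{$k$-sparse} if $\RZ{i}=(g_{ie}(\RW{e}))_e$ for some maps $g_{ie}$ and independent \emph{components} $\RW{e}$ such that:
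\begin{itemize}
\item each $\RW{e}$ takes at least two values, each with probability at least $1/k$;
\item for each user $i$, at most $k$ of the maps $g_{ie}$ are nonconstant;
\item for distinct values $w,w'$ of $\RW{e}$, the set
\[
C(e,w,w')=\{i\colon g_{ie}(w)\ne g_{ie}(w')\}
\]
is nonempty.
\end{itemize}
Such a source has at most $kn$ components and at most $k^3n$ \emph{triples} $(e,w,w')$. A CCDE system with at most $k$ one-bit packets per user is $k$-sparse, however many users share a packet. Independent copies of any fixed finite multiple source, observed by disjoint groups of users, are also sparse.

\subsection{Minimum Sum-rate}

Let $R_d(V)$ be the least sum-rate of a $d$-stage scheme in which, with probability at least $1/2$, all users recover $\RZ{V}$. The source will enter through
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau(V)=\min\{&r(V)\colon \mathbf r\in\mathbb R_+^n,\ r(C)\ge1\text{ for all }\\
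&C\subseteq V\text{ with }H(C|V\setminus C)>0\},
\end{aligned}
\end{equation}
where $r(C)=\sum_{i\in C}r_i$. Clearly $\tau(V)\le n$. For a sparse source, $H(C|V\setminus C)>0$ if and only if $C$ contains some $C(e,w,w')$, because the components are independent.

For the channel, let $\Delta(a,a')=\max_y\ln\frac{P(y|a)}{P(y|a')}$ and
\begin{align*}
E_2&=\max_{a,a'}\max_{0\le s\le1}\Big(-\ln\sum_yP(y|a)^sP(y|a')^{1-s}\Big),\\
E_3&=\max_{a,a'}\tfrac12\big(\Delta(a,a')+\Delta(a',a)\big),\\
E_4&=E_\infty=\max_{a,a'}\Delta(a,a').
\end{align*}
Here, $E_2$ is the largest Chernoff information between two rows. For distinct rows, put $\alpha=\Delta(a,a')$ and $\beta=\Delta(a',a)$. The sum in $E_2$ is at least $e^{-\beta s}$ and at least $e^{-\alpha(1-s)}$, and $\min\{\beta s,\alpha(1-s)\}\le\alpha\beta/(\alpha+\beta)\le(\alpha+\beta)/4$. Hence
\begin{equation}\label{eq:order}
0<2E_2\le E_3\le E_4<\infty .
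\end{equation}

\begin{example}\label{ex:ring}
If the users observe independent uniform bits, then $\tau(V)=n$. If user $i$ holds the one-bit packets $\RW{i}$ and $\RW{i+1}$, with indices modulo $n$, the constraints are $r_i+r_{i+1}\ge1$ and $\tau(V)=n/2$. In any CCDE system, $\tau(V)$ is the fractional number of users needed to cover all packets.
\end{example}

\section{Successive Omniscience}

\subsection{Coding Theorem}

\begin{theorem}\label{th:main}
Fix a positive channel and $k$. There is a constant $c$ such that the following hold for large $n$, uniformly over all $k$-sparse sources.
\begin{enumerate}
\item[(a)] Some four-stage scheme of sum-rate at most $\tau(V)L/E_4+cn\ln L$ attains omniscience with probability $1-o(1)$, for every realization of the source.
\item[(b)] In any scheme of sum-rate at most $\tau(V)L/E_4-cn\ln L$, with any number of stages, any given user recovers $\RZ{V}$ with probability $o(1)$.
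\end{enumerate}
Thus $R_d(V)=\tau(V)L/E_4+O(n\ln L)$ for $4\le d\le\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The first term dominates whenever $\tau(V)\gg n\ln L/L$.

\begin{example}
The two sources in Example~\ref{ex:ring} have the same entropy, but the second asymptotically needs half as many transmissions as the first.

Sparsity cannot be dropped. Let the users hold uniform bits conditioned on even parity, so that $\tau(V)=n/2$. A scheme that succeeds with probability $1/2$ on this source succeeds with probability at least $1/4$ on independent bits. By (b), it needs $(1-o(1))nL/E_4$ slots.
\end{example}

\subsubsection{Necessary Condition}

Part (b) rests on the fact that a group which alone knows a bit must itself speak often enough. The other users cannot make up for many groups that speak too little.

\begin{lemma}\label{le:conv}
Let $d\in\{2,3,\infty\}$ and
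\[
t=\big(L-(|\A|^2|\Y|+8)\ln L\big)/E_d .
\]
Let $C_1,\dotsc,C_m\subseteq V\setminus\{1\}$ be disjoint groups with $m\ge n/L^3$, all singletons if $d<\infty$. Let $x$ be uniform on $\{0,1\}^m$. Suppose that the users in $C_l$ observe $x_l$ and the remaining users observe nothing. If a $d$-stage scheme has sum-rate $N\le nL^2$ and each group owns at most $t$ slots, then user $1$ recovers $x$ with probability $O(1/L)$.
\end{lemma}

The proof is in Appendix~\ref{app:conv}.

\subsubsection{Sufficient Condition}

Our schemes use a few users as \emph{relays}. They send long messages, which ordinary channel codes protect at a constant rate. In the schemes, each user also simulates a channel output for its own slots, so that all listeners are alike. The first step is to give all users the same, mostly correct, estimate of the source.

\begin{lemma}\label{le:common}
Let each $\RZ{i}$ consist of $b\ge1$ bits, and let $1/\ln n\le\theta\le1/16$. Suppose that each user has a decision on each $\RZ{i}$. Suppose also that, given the source, these $n^2$ decisions are independent and each is wrong with probability at most $\theta$. Then one stage with
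\[
O\big(Jn\theta(b+\ln(1/\theta))\big)
\]
slots lets all users learn all the decisions of $J$ given relays, with probability $1-o(1)$. The majority of any $J$ given users' decisions on $\RZ{i}$ is wrong with probability at most $(4\theta)^{J/2}$.
\end{lemma}

The proof is in Appendix~\ref{app:common}.

The expensive step is to find the few errors that remain. Choose $a_0,a_1\in\A$ and $y^*\in\Y$ with $P(y^*|a_1)=e^{E_4}P(y^*|a_0)$, and let
\begin{equation}\label{eq:par}
t=\Big\lceil\frac{L+\ln L}{E_4}\Big\rceil,\qquad
\pi_v=P(y^*|a_v)^t\quad(v=0,1).
\end{equation}
Let $\mathbf r$ be optimal in \eqref{eq:tau} and give user $i$ a total of $\lceil r_it\rceil$ confirmation slots. Each set $C(e,w,w')$ owns at least $t$ of them. Fix $t$ of these and call them the \emph{test} of the triple $(e,w,w')$. For each component $e$, also fix at most $k^2$ \emph{witnesses} that include a member of every $C(e,w,w')$. The observations of the witnesses determine $\RW{e}$. The scheme is given in Algorithm~\ref{alg}.

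\begin{algorithm}[t]
\caption{SO with confirmation (ConfirmSO)}\label{alg}
\small
Each user sends $\RZ{i}$ with a channel code of maximal error probability at most $L^{-2}$. Every user makes a decision on every $\RZ{i}$\;
$\lceil L\rceil$ relays convey their decisions by Lemma~\ref{le:common}. All users take majorities and compute a common estimate $\HW{e}$ from the witnesses of $e$, using a default value if these are inconsistent\;
User $i$ \emph{objects} if $\RZ{i}\ne(g_{ie}(\HW{e}))_e$. It fills its confirmation slots with $a_1$ if it objects and with $a_0$ otherwise\;
Each of $\lceil16\ln n/\pi_1\rceil$ new relays \emph{reports} $e$ if it received $y^*$ in every slot of some test of $e$. It attaches its stage-1 decisions on the witnesses of $e$. If $e$ has at least $8\ln n$ reports, all users recompute $\HW{e}$ from the majorities of the attached decisions. Otherwise they keep $\HW{e}$\;
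\end{algorithm}

A single relay rarely notices an objection, since $\pi_1$ is small. This does little harm, because there are many relays and a short list is cheap to send. The cost is set by the number of false reports per true report, $\pi_0/\pi_1=e^{-tE_4}$. This is why the largest likelihood ratio decides the sum-rate.

The first two stages use $O(n\ln L)$ slots and leave each $\RZ{i}$ wrong with probability at most $(2/L)^L=(\ln n)^{-\omega(1)}$. Any given subset of $(\ln n)^{O(1)}$ users has then attained local omniscience with probability $1-o(1)$. In this first-order sense, all such subsets are complimentary.

\subsection{Packet Length}

The same scheme shows how long the packets must be for the Shannon capacity, $\Capa$ bits per slot, to govern the sum-rate.

\begin{corollary}\label{co:len}
Fix a positive channel. Let the users hold independent uniform packets of $b=b(n)\ge1$ bits. For $4\le d\le\infty$,
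\begin{align*}
R_d(V)&\ge(1-o(1))\,n\max\{b/\Capa,\ L/E_4\},\\
R_d(V)&\le(1+o(1))\,n\,(b/\Capa+L/E_4).
\end{align*}
\end{corollary}

The proof is in Appendix~\ref{app:len}. The bounds agree to first order when $b\ll\ln\ln n$ and when $b\gg\ln\ln n$.

\section{Multi-stage Successive Omniscience}

For independent bits we can price each additional stage.

\begin{theorem}\label{th:stages}
Fix a positive channel and let the users observe independent uniform bits. For $d\in\{2,3,4,\infty\}$,
\[
R_d(V)=nL/E_d+O(n\ln L).
\]
The same holds if the success probability $1/2$ is replaced by any constant in $(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{app:stages}. By \eqref{eq:order}, the third stage at least halves the leading term. It allows the relays to know the common estimate before they choose what to report. The fourth stage allows each user to know that estimate before it chooses its codeword, and so to use the better direction of an asymmetric channel.

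\begin{example}
For the BSC with crossover probability $p<1/2$,
\[
E_2=-\ln\big(2\sqrt{p(1-p)}\big),\qquad E_3=E_4=\ln\frac{1-p}{p}.
\]
At $p=0.1$, two stages cost about $1.96\,nL$ and three cost about $0.46\,nL$. For the binary channel with $P(1|0)=0.01$ and $P(1|1)=0.5$, we have $E_3=\frac12\ln99$ and $E_4=\ln50$. Three stages cost about $0.44\,nL$ and four cost about $0.26\,nL$.
\end{example}

These formulas suggest that unbounded likelihood ratios can remove the factor $L$, even if no output ever rules out an input. With more stages, this is true for Gaussian noise.

\begin{theorem}\label{th:gauss}
Let the channel have inputs $\pm1$, real outputs, and additive Gaussian noise of any fixed variance $\sigma^2>0$. If each user observes a bounded number of bits, then $O(n)$ slots in $O(\log^*n)$ stages attain omniscience with probability $1-o(1)$, for every realization of the source.
\end{theorem}

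The proof is in Appendix~\ref{app:gauss}. Any fixed finite quantizer that leaves the capacity positive turns this channel into a positive one. By Theorem~\ref{th:stages}, it raises the cost for independent bits to order $n\ln\ln n$.

\section{Conclusion}

We found the minimum sum-rate for omniscience, up to $O(n\ln\ln\ln n)$, for sparse sources, positive channels and a fixed speaking order. Four stages attain it. Local omniscience in small subsets is cheap, and the leading term is spent on confirming a common estimate. For independent bits we also found the leading constants for two and three stages, and we showed that Gaussian outputs permit a linear sum-rate.

We have not determined the two- and three-stage constants for correlated sources, or the constant for packets of $\Theta(\ln\ln n)$ bits. Our relays send long messages, so the constant when all users must own equally many slots also remains open.

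\appendices

\section{Proof of Lemma~\ref{le:conv}}\label{app:conv}

We write $h^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. It is at most the relative entropy $D(\mu\|\nu)$ in nats.

\begin{lemma}\label{le:info}
Let $\mu$ be a product probability measure on a finite space and let $\mu(F)>0$. Let the functions $\lambda_l$ depend on pairwise disjoint sets of coordinates, with $0\le\lambda_l\le\Gamma$ and $\E_\mu\lambda_l=1$. Then
\[
\sum_l\Big(\sqrt{\E_\mu[\lambda_l|F]}-1\Big)^2\le\Gamma\ln\frac1{\mu(F)} .
\]
\end{lemma}

\begin{proof}
We have $\ln(1/\mu(F))=D(\mu(\cdot|F)\|\mu)$. Since $\mu$ is a product, this is at least the sum over $l$ of the relative entropies of the marginals on the coordinates of $\lambda_l$. Toss a coin that shows heads with probability $\lambda_l/\Gamma$. Under the two marginals, heads has probabilities $\E_\mu[\lambda_l|F]/\Gamma$ and $1/\Gamma$. Apply data processing and $D\ge h^2$, and keep only the term for heads.
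\end{proof}

\subsection{The Record}

Fix all coins. For every slot and every listener in the same group as its owner, represent the channel by a random map $\A\to\Y$, and fix these maps too. It suffices to prove the bound for each such choice. Call a slot \emph{external} to user $j$ if it is owned neither by $j$ nor by a member of $j$'s group.

Run each group $C_l$ in two copies, one for each value of $x_l$. Within a copy the members hear each other through the fixed maps. Both copies use the real outputs of external slots. Each slot thus yields a \emph{pair} of symbols $(c^0,c^1)$, of which $c^{x_l}$ is really sent. For an owner outside the groups, put $c^0=c^1$. The \emph{record} $T$ lists, slot by slot, the pair and then the output of user $1$, if any. The estimate $\hat x$ of user $1$ is a function of $T$.

The entries that user $j$ contributes are functions of its external outputs and of earlier entries of $T$. Let $F_j(T)$ be the set of external output sequences with which $j$ would contribute its entries of $T$. This set does not depend on $x$. For fixed $(x,T)$, let $\mu_{j,x,T}$ be the product law of these outputs when the channel inputs are those that $x$ selects from $T$. Put $p_j(x,T)=\mu_{j,x,T}(F_j(T))$. Summing over the outputs of all users gives
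\begin{equation}\label{eq:fact}
\Pr(T|x)=\prod_jp_j(x,T).
\end{equation}
This also holds for every initial part of $T$, and appending an entry of user $j$ changes only $p_j$. So $\E\ln(1/p_j)$ is the sum of the conditional entropies of the entries of $j$. For $j\ne1$ these entries are pairs, and hence
\begin{equation}\label{eq:ent}
\sum_{j\ne1}\E\ln(1/p_j)\le2N\ln|\A| .
\end{equation}

Let $x^l$ be $x$ with bit $l$ flipped, and define
\[
\rho_{jl}=\frac{p_j(x^l,T)}{p_j(x,T)},\quad
\Lambda_l=\ln\frac{\Pr(T|x)}{\Pr(T|x^l)}=-\sum_j\ln\rho_{jl}.
\]
Then $\rho_{jl}\ge e^{-tE_4}$, and $\rho_{jl}=1$ for $j\in C_l$. For $j\notin C_l$,
\begin{equation}\label{eq:rho}
\rho_{jl}=\E_{\mu_{j,x,T}}[\lambda_l\,|\,F_j(T)],\quad
\lambda_l=\prod\frac{P(y|c^{1-x_l})}{P(y|c^{x_l})},
\end{equation}
where the product runs over the slots of $C_l$. If $j\ne1$, the slots of the last stage can be omitted from $\lambda_l$, since $F_j(T)$ does not constrain their outputs.

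We claim that there are events $G_l$, determined by $(x,T)$, such that:
\begin{enumerate}
\item[(i)] $\E[\one_{G_l}\rho_{jl}]=\Pr(G_l)$ for all $l$ and all $j\ne1$;
\item[(ii)] at least $m/3$ of them occur, with probability $1-O(1/L)$;
\item[(iii)] for all $j\ne1$, with $\Gamma=L^{|\A|^2|\Y|+1}e^{tE_d}=L^{-7}\ln n$,
\[
\sum_l\E\big[\one_{G_l}(\sqrt{\rho_{jl}}-1)^2\big]\le\Gamma\,\E\ln(1/p_j).
\]
\end{enumerate}
For (i), consider the \emph{hybrid} experiment in which listener $j$ alone is fed the inputs selected by $x^l$. By the derivation of \eqref{eq:fact}, its record has law $\rho_{jl}\Pr(T|x)$. So (i) says that $G_l$ has the same probability in the hybrid and the real experiments.

\subsection{Unrestricted Stages}

Let $G_l$ be the sure event. Then (i) and (ii) hold. Since $\lambda_l\le e^{tE_4}$, Lemma~\ref{le:info} applied to \eqref{eq:rho} for each $(x,T)$ gives (iii).

\subsection{Three Stages}

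Over the slots of $C_l$ in the first two stages, let $S_0=\sum\Delta(c^1,c^0)$ and $S_1=\sum\Delta(c^0,c^1)$. Then $S_0+S_1\le2tE_3$ and $\lambda_l\le\exp(S_{x_l})$. Put $\xi_l=1$ if $S_0\le S_1$ and $\xi_l=-1$ otherwise. Let $s_l=(-1)^{x_l}\xi_l$ and $G_l=\{s_l=1\}$. On $G_l$ we have $\lambda_l\le e^{tE_3}$. For each $(x,T)$, apply Lemma~\ref{le:info} to the indices $l$ for which $G_l$ holds. This gives (iii).

The pairs of stage 1 are constants, so $\xi_l$ is a function of the stage-1 outputs of the user in $C_l$. These outputs have the same law in the hybrid experiment, which gives (i).

Given $x$, the $\xi_l$ are independent, and $f_l(x)=\E[\xi_l|x]$ does not depend on $x_l$. Write $\partial_if=\frac12(f|_{x_i=0}-f|_{x_i=1})$. For $i\ne l$,
\[
\E[s_ls_i]=\E[\partial_if_l\,\partial_lf_i]\le\tfrac12\E\big[(\partial_if_l)^2+(\partial_lf_i)^2\big].
\]
Moreover, $2|\partial_if_l|=|\E[\xi_l(\lambda_i'-1)|x]|$, where $\lambda'_i$ is the likelihood ratio \eqref{eq:rho} over the stage-1 slots of $C_i$ at this listener. Given $x$, the variables $\lambda'_i-1$ are orthogonal and bounded by $e^{tE_4}$. Bessel's inequality gives $\sum_i(\partial_if_l)^2\le e^{2tE_4}$. Hence
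\[
\E\Big(\sum_ls_l\Big)^2\le m(1+e^{2tE_4})=m(\ln n)^{O(1)},
\]
and Chebyshev's inequality gives (ii).

\subsection{Two Stages}

Let $G_l$ be the sure event, so that (i) and (ii) hold. Let $\mu_0,\mu_1$ be the laws of a listener's stage-1 outputs from $C_l$ when $x_l=0,1$, and let $q_l=\sum_y\min\{\mu_0(y),\mu_1(y)\}$. We first show, by the usual tilting argument \cite{SGB}, that
\begin{equation}\label{eq:overlap}
q_l\ge\Omega\big((t+1)^{-|\A|^2|\Y|}\big)\,e^{-tE_2}.
\end{equation}
We may assume $\mu_0\ne\mu_1$. Let $s\in(0,1)$ minimize $M=\sum_y\mu_0^{1-s}\mu_1^s$. This sum factors over the slots, so $M\ge e^{-tE_2}$. Under the product law $Q=\mu_0^{1-s}\mu_1^s/M$, the variable $S=\ln(\mu_1/\mu_0)$ has mean zero by the choice of $s$. Also $\min\{\mu_0,\mu_1\}\ge MQe^{-|S|}$.

Sort the slots into at most $|\A|^2$ classes by their pair. In a class of $t'$ slots, the outputs are i.i.d.\ under $Q$ with some law $Q'$. The most likely vector of output counts $(n_y)$ has probability at least $(t+1)^{-|\Y|}$. It satisfies $n_yQ'(y')\le(n_{y'}+1)Q'(y)$, and summing over $y'$ gives $n_y\le(t'+|\Y|)Q'(y)$. So it is within $2|\Y|$ of the expected counts in $\ell_1$ distance. When every class has its most likely counts, $|S|\le2|\A|^2|\Y|E_4$. This proves \eqref{eq:overlap}.

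Fix $j\ne1$, and let $K_x$ be the law of its stage-2 pairs given $x$. Then $p_j(x,T)$ is the $K_x$-probability of its entries. For $l$ with $j\notin C_l$, let $K_{x,l}$ be the law of these pairs when the outputs from $C_l$ are drawn from $\nu_l=\min\{\mu_0,\mu_1\}/q_l$ instead. The density $\nu_l/\mu_{x_l}$ is at most $1/q_l$. Applying Lemma~\ref{le:info} to these densities and averaging gives
\[
\sum_l\E\,h^2(K_x,K_{x,l})\le\max_l(1/q_l)\ \E\ln(1/p_j).
\]
Since $K_{x,l}=K_{x^l,l}$ and $x$ is uniform, the triangle inequality for $h$ gives
\[
\E(\sqrt{\rho_{jl}}-1)^2=\E\,h^2(K_x,K_{x^l})\le4\,\E\,h^2(K_x,K_{x,l}).
\]
With \eqref{eq:overlap}, this proves (iii) for large $n$.

\subsection{Probability of Success}

For $\rho\ge e^{-tE_4}$ we have
\[
\rho-1-\ln\rho\le(5+4tE_4)(\sqrt\rho-1)^2 .
\]
For $\rho\ge1/4$, this follows from $\ln\sqrt\rho\ge1-1/\sqrt\rho$. For $\rho<1/4$, the left side is at most $tE_4$ and the square is at least $1/4$. Use this inequality with (i), (iii) and \eqref{eq:ent} for $j\ne1$, and use $-\ln\rho_{1l}\le tE_4$. Since $N/m\le L^5$,
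\begin{align*}
\frac1m\sum_l\E[\one_{G_l}\Lambda_l]
&\le tE_4+(5+4tE_4)\Gamma\,\frac{2N\ln|\A|}{m}\\
&=O(\ln n/L).
\end{align*}
Let $B=\frac12\ln m$. We have $\max\{\Lambda_l,0\}\le\Lambda_l+e^{-\Lambda_l}$ and $\E e^{-\Lambda_l}=1$. Markov's inequality therefore gives
\[
\sum_l\Pr(G_l,\ \Lambda_l>B)=O(m/L).
\]
On the other hand, $\Pr(\hat x=x,\Lambda_l\le B)\le e^B\Pr(\hat x=x^l)$, and the events $\{\hat x=x^l\}$ are disjoint. So
\[
\sum_l\Pr(\hat x=x,\ G_l)\le\sqrt m+O(m/L).
\]
By (ii), the left side is at least $\frac m3\big(\Pr(\hat x=x)-O(1/L)\big)$. The lemma follows. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{le:common}}\label{app:common}

We use the channel coding theorem in the following form \cite{Gallager68}: at every fixed rate below capacity, there are codes whose maximal error probability decays exponentially in their length. So a message of at least $\sqrt n$ bits can be sent with $O(1)$ slots per bit. Up to $n$ such \emph{long messages} are all decoded by all users with probability $1-n^2e^{-\Omega(\sqrt n)}$.

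By Hoeffding's inequality, with probability at least $1-ne^{-2\theta^2n}$ every user has at most $2\theta n$ wrong decisions. Any two decision vectors then differ in at most $4\theta n$ places. Join two vectors if they differ in at most $8\theta n$ places, and color this graph greedily, as in zero-error coding with side information \cite{Wit}. At most $(e2^b/(8\theta))^{8\theta n}$ colors are used. Each relay sends the color of its vector as a long message of $O(n\theta(b+\ln(1/\theta)))$ bits. A listener finds exactly one vector of that color within distance $4\theta n$ of its own.

A majority can be wrong only if at least $J/2$ decisions are wrong. This has probability at most $2^J\theta^{J/2}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Part (a)}

Fix the realization of the source. Each $\RZ{i}$ has $b=O(1)$ bits. We analyze the \emph{ideal run} of Algorithm~\ref{alg}, in which all users learn what the relays intend to convey. The real run agrees with it unless a long message is decoded wrongly or a size bound fails in the ideal run.

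Stage 1 takes $O(n\ln L)$ slots. By Lemma~\ref{le:common}, stage 2 takes $o(n)$ slots, and each majority is wrong with probability at most $(2/L)^L\le(\ln n)^{-3}$. So a given user objects with probability at most $k^3(\ln n)^{-3}$. Stage 3 takes at most $\tau(V)t+n$ slots.

Put $\gamma=\pi_1/(L\ln n)$. By \eqref{eq:par}, $\pi_0\le\gamma$. Also $\gamma\ge(\ln n)^{-O(1)}$, and stage 4 needs only $(\ln n)^{O(1)}$ relays. Call a test \emph{disturbed} if one of its slots belongs to an objecting user. The expected number of disturbed tests is $O(nt(\ln n)^{-3})$. By Markov's inequality there are at most $n/(L\ln n)$ of them, with probability $1-o(1)$.

Condition on an estimate with this property. At a given relay, an undisturbed test shows only $y^*$ with probability $\pi_0$, and a disturbed one does so with probability at most $\pi_1$. So the relay reports at most $(k^3+1)\gamma n$ components on average. Its count depends on at most $n(t+1)$ independent outputs, and each output affects at most $k$ components. By the bounded differences inequality \cite{McD}, the count exceeds $(k^3+2)\gamma n$ with probability at most $\exp(-2\gamma^2n/(k^2(t+1)))$. This remains $o(1)$ after a union bound over the relays.

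A list of this size, with its attached decisions, fits in a long message of
\[
O\big(\gamma n(\ln(1/\gamma)+b)\big)=O(\gamma n(L+b))
\]
bits. There are $O(\ln n/\pi_1)$ relays, so stage 4 takes $O(n(1+b/L))$ slots. The sum-rate is as claimed.

It remains to bound the error in the ideal run. Condition on any estimate. If $\HW{e}\ne\RW{e}$, every member of $C(e,\HW{e},\RW{e})$ objects. The relays then report $e$ independently, each with probability at least $\pi_1$. By the Chernoff bound, $e$ gets fewer than $8\ln n$ reports with probability at most $n^{-2}$.

Now let $e$ be any component with at least $8\ln n$ reports. The stage-4 relays differ from the stage-2 relays. Their stage-1 decisions are therefore independent of the estimate and of who reports $e$. So the new majority on a witness is wrong with probability at most $(4/L^2)^{4\ln n}\le n^{-2}$. A union bound over the $O(n)$ components and their witnesses proves (a).

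\subsection{Part (b)}

Let the given user be user $1$, and take $t$ from Lemma~\ref{le:conv} with $d=\infty$. Since $\tau(V)\le n$, for large $c$ the sum-rate $N$ is at most $\tau(V)t-2n$. Give every user one extra idle slot, and let $N_i\ge1$ be the resulting number of slots of user $i$. Their total is at most $nt\le nL^2$.

Call a triple \emph{light} if $C(e,w,w')$ owns at most $t$ slots. Such a set has at most $t$ members. Take a maximal family of light triples with pairwise disjoint sets. Let $M$ be its size and $U$ the union of its sets. By maximality, the set of every light triple meets $U$. Hence $r_i=N_i/t+\one_{\{i\in U\}}$ is feasible in \eqref{eq:tau}, and
\[
\tau(V)\le(N+n)/t+Mt .
\]
This gives $M\ge n/t^2$. Keep at least $M/k^2$ of these triples, with distinct components.

For each kept triple $(e,w,w')$, generate $\RW{e}$ as follows. With probability $2/k$ it is \emph{active} and uniform on $\{w,w'\}$. Otherwise it is drawn from the residual law, which exists because $w$ and $w'$ each have probability at least $1/k$. With probability $1-o(1)$, at least $M/k^3$ triples are active. Discard the one whose set contains user $1$, if any. At least $n/L^3$ active triples remain for large $n$.

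Condition on all source randomness except the uniform choices of these triples. Each choice affects only the observations of its own set $C(e,w,w')$, and these sets are disjoint. Lemma~\ref{le:conv} applies, and user $1$ recovers the choices with probability $O(1/L)$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{co:len}}\label{app:len}

Run Algorithm~\ref{alg} with $r_i=1$. Each packet now has one witness and one test, both given by its holder, so Appendix~\ref{app:main} applies with constants that do not depend on $b$. For every small fixed $\delta>0$, stage 1 needs $b/(\Capa-\delta)+O_\delta(\ln L)$ slots per user. Stages 2 and 4 need $O(n(1+b/L))$ slots, and stage 3 needs $nt$. This gives the upper bound.

Fixing all but one bit of each packet and applying Theorem~\ref{th:main}(b) gives the lower bound $(1-o(1))nL/E_4$. Next, merge users $2,\dotsc,n$ into one encoder that sees the outputs of user $1$. It must convey $(n-1)b$ bits. The strong converse with feedback \cite{Wolf} states that the probability of correct decoding tends to zero at every fixed rate above capacity. This gives the lower bound $(1-o(1))nb/\Capa$. \hfill$\blacksquare$

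\section{Proof of Theorem~\ref{th:stages}}\label{app:stages}

Theorem~\ref{th:main} covers $d\ge4$. Let $d\in\{2,3\}$ and take $t$ from Lemma~\ref{le:conv}. If the sum-rate is at most $n(t-1)$, then at least $n/t-1\ge n/L^3$ users other than user $1$ own at most $t$ slots each. Fix the bits of all remaining users. By Lemma~\ref{le:conv}, the scheme succeeds with probability $O(1/L)$.

For the two-stage scheme, choose inputs $a,a'$ that attain $E_2$. Each user repeats $a$ or $a'$, according to its bit, $\lceil L/E_2\rceil$ times. By the Chernoff bound, a maximum likelihood decision is wrong with probability at most $\theta=1/\ln n$. Apply Lemma~\ref{le:common} with $J=\lceil5\ln n/L\rceil$. The second stage takes $O(n)$ slots, and each majority is wrong with probability at most $(4\theta)^{J/2}\le n^{-2}$.

For the three-stage scheme, choose $a,a'$ that attain $E_3$. Let the outputs $y$ and $y'$ attain $\Delta(a,a')$ and $\Delta(a',a)$, and let $s=\lceil(L+\ln L)/(2E_3)\rceil$. Define the words
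\begin{align*}
\mathbf c_0&=(a,a')^s, & \mathbf c_1&=(a',a)^s,\\
\mathbf y_0&=(y,y')^s, & \mathbf y_1&=(y',y)^s,
\end{align*}
of length $2s$, where the power denotes repetition. For $v=0,1$, the word $\mathbf y_v$ is received with probability $\pi_1=(P(y|a)P(y'|a'))^s$ when $\mathbf c_v$ is sent. When $\mathbf c_{1-v}$ is sent, the probability is $\pi_0=e^{-2sE_3}\pi_1\le\pi_1/(L\ln n)$.

Delete stage 3 of Algorithm~\ref{alg}. Instead, user $i$ sends $\mathbf c_{\RZ{i}}$ in $2s$ additional slots of stage 1. If the common estimate of $\RZ{i}$ is $v$, a last-stage relay reports $i$ when it received $\mathbf y_{1-v}$ in these slots. A wrong estimate is reported with probability $\pi_1$ and a correct one with probability $\pi_0$. Given the estimate, these events are independent of each other and of the attached decisions. The analysis in Appendix~\ref{app:main} applies, with the wrong estimates as the disturbed tests. The sum-rate is $2sn+O(n\ln L)$. \hfill$\blacksquare$

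\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Long messages are sent over the BSC obtained by taking signs. We again analyze the ideal run. Pad the observations so that there are $M=\Theta(n)$ bits. In stage 1, each bit is sent once as $\pm1$. In stage 2, a constant number of relays send the signs of their $M$ outputs. Their majority is wrong with probability at most $v_1^{-2}$, where $v_1$ is as large a constant as we wish. This takes $O(n)$ slots.

Suppose that all users share an estimate in which each bit is wrong with probability at most $v^{-2}$, where $v_1\le v\le16\ln n$. A new relay reports a bit with estimate $\hat x\in\{\pm1\}$ if its stage-1 output $y$ for that bit satisfies $-\hat xy\ge\sigma^2\ln v$. Let $\pi_1$ and $\pi_0$ be the probabilities of a report when the estimate is wrong and correct, respectively. The likelihood ratio $e^{-2\hat xy/\sigma^2}$ is at least $v^2$ on this region, so $\pi_0\le\pi_1/v^2$. The Gaussian tail gives $\ln(1/\pi_1)=O(\ln^2v)$, so $\pi_1\ge n^{-o(1)}$.

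Use $\lceil v/\pi_1\rceil\le n^{o(1)}$ new relays, and flip each bit that gets at least $v/2$ reports. The mean number of reports is at least $v$ for a wrong bit and at most $2/v$ for a correct one. By Chernoff bounds, the new estimate of a bit is wrong with probability at most $e^{-v/8}$.

Everything that concerns a bit depends only on the outputs in its own slot, so different bits are independent. A relay reports each bit with probability at most $2\pi_1/v^2$. Its list therefore has at most $3M\pi_1/v^2=n^{1-o(1)}$ entries, except with probability $\exp(-n^{1-o(1)})$. Such a list takes $O(M\pi_1v^{-2}\ln^2v)$ bits. The whole stage takes $O(nv^{-1}\ln^2v)$ slots.

Repeat this with $v_{s+1}=\min\{e^{v_s/16},16\ln n\}$, and stop after the stage with $v=16\ln n$. There are $O(\log^*n)$ stages. For large $v_1$, the value of $v$ at least doubles in every step except possibly the last, so the costs sum to $O(n)$. At the end each bit is wrong with probability at most $n^{-2}$. A union bound completes the proof. \hfill$\blacksquare$

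\end{document}
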